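# When Can an Integrate-and-Fire Neuron with Dynamic Synapses Learn with Spike-Timing-Dependent Plasticity?

Claude

*Autonomous unpublished manuscript*

A neuron whose output is clamped to that of a teacher can acquire the teacher's weights through spike-timing-dependent plasticity (STDP). Legenstein, Naeger, and Maass (2005) characterized the weight vectors that can be acquired in this way. Their theorem concerns the averaged dynamics of a linear Poisson neuron with static synapses, and for integrate-and-fire neurons and dynamic synapses they relied on simulations. In this letter we prove convergence theorems for these more realistic models, under the stochastic STDP rule with hard weight bounds. For independent Poisson inputs, every bimodal target that is able to make the neuron fire can be learned, for all parameters of depression and facilitation, provided that the input rates are at most $1/\tau_+$. Here $\tau_+$ is the time constant of the potentiation window. If the membrane potential can fall below its reset value, we also require a short refractory period. The bound $1/\tau_+$ is sharp, and it is not needed for synapses without depression. For inputs that are correlated through synchronous spikes and act through static, instantaneous synapses, we derive a necessary and sufficient criterion for learning. It shows that for an integrate-and-fire neuron, the correlation matrix of the input does not determine learnability.

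## 1 Introduction

Under spike-timing-dependent plasticity (STDP), a synapse grows when its input spikes precede output spikes and shrinks when they follow them. Legenstein, Naeger, and Maass (2005) asked whether this rule suffices for supervised learning. In their paradigm, a teacher neuron has a bimodal weight vector $\mathbf w^*$, meaning that each weight sits at its lower or upper bound. A second neuron receives the same Poisson input and is forced to fire exactly when the teacher does. Their spiking neuron convergence conjecture says that STDP then recovers every target that it can hold stably.

Their main result (theorem 2 there; see also Legenstein & Maass, 2005) characterizes the learnable targets through the pairwise correlations of the input. In particular, every $\mathbf w^*\ne\mathbf 0$ can be learned from independent inputs. The proof assumes that the firing rate is linear in the input and that synapses are static. It also replaces the learning process by its mean drift, following Kempter, Gerstner, and van Hemmen (1999), and the hard bounds by a limit of soft bounds.

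To our knowledge, later work has not removed these assumptions. Stubenrauch and Lindner (2024) related the input-output correlation of any Poisson-driven system to its rate response. Stubenrauch, Auer, Kempter, and Lindner (2025) used this relation to compute the drift of STDP for integrate-and-fire neurons with static synapses, within a diffusion approximation. Fan and Mysore (2026) treat nonlinear Poisson neurons by a first-order expansion. The stochastic analyses of Robert and Vignoud (2021) and of Dexheimer, Gaudlitz, and Schmidt-Hieber (2025) concern plasticity without a teacher.

Synaptic depression is the main obstacle. An additional input spike weakens the spikes that follow it, so that more input can produce less output (Mikula & Niebur, 2003; de la Rocha & Parga, 2005). Moraitis et al. (2017) use depression deliberately to keep STDP from favoring inputs with high rates. It is therefore not clear that a synapse which drives the teacher is potentiated more than one which does not. We resolve this by switching on the spikes of an input one at a time in temporal order, so that each spike is added when it has no successor to weaken. The result is an exact formula for the drift whose terms have a definite sign for input rates up to $1/\tau_+$.

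Section 2 specifies the models. In section 3 we pass from the drift to the stochastic learning process, and show that the criterion of Legenstein et al. (2005) holds for that process. Section 4 contains our main result, the convergence theorem for integrate-and-fire neurons with dynamic synapses. In section 5 we show that its bound on the input rates cannot be improved. Correlated inputs are treated in section 6.

## 2 Models for the Neuron, Its Synapses, and the Learning Rule

We use the model class of the simulations of Legenstein et al. (2005), with potentials measured from the reset value. The membrane potential obeys

$$\tau_m \dot V=-V+J(t),\qquad V(0)=J_0. \tag{2.1}$$

The threshold is $\theta>0$, and the resting potential is $J_0<\theta$. The neuron fires as soon as $V$ would exceed $\theta$. Then $V$ is set to 0 and held there for a time $T_{ref}\ge0$. We write $N(t)$ for the number of output spikes up to time $t$, and $N[s,t]$ for their number in $[s,t]$. Since $V$ must rise from 0 to $\theta$ between two spikes,

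$$N[s,t]\le 1+\frac1{\theta\tau_m}\int_s^t|J(t')|\,dt'. \tag{2.2}$$

The *free potential* $h$ is the solution of equation 2.1 without resets. The function $e^{t/\tau_m}(h-V)$ changes only at output spikes and during refractory periods. Hence, outside these periods and after output spikes $s_1,\dots,s_m$,

$$V(t)=h(t)-\sum_{j\le m}\theta_je^{-(t-s_j)/\tau_m},\qquad \theta_j=\theta+\frac1{\tau_m}\int_0^{T_{ref}}e^{v/\tau_m}J(s_j+v)\,dv. \tag{2.3}$$

There are $n$ plastic synapses with weights $w_i\in[0,w_i^{\max}]$, and finitely many inhibitory synapses with fixed negative weights. Synapse $l$ receives a spike train $S_l$ of rate $r_l>0$, with spike times $t_{l,k}$ and counting function $N_l$. The drive is

$$J(t)=J_0+\sum_l w_l\sum_{k:\,t_{l,k}\le t}A_{l,k}\,e^{-(t-t_{l,k})/\tau_l},\qquad \tau_l>0. \tag{2.4}$$

The amplitudes follow the model of Markram, Wang, and Tsodyks (1998). Omitting the index $l$, we have $A_k=u_kR_k$, where $u_1=U$, $R_1=1$, and

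$$\begin{aligned}u_k&=U+(1-U)u_{k-1}e^{-(t_k-t_{k-1})/F},\\ R_k&=1-\big(1-(1-u_{k-1})R_{k-1}\big)e^{-(t_k-t_{k-1})/D}.\end{aligned} \tag{2.5}$$

Each synapse has its own parameters $U\in(0,1]$ and $D,F\ge0$. An exponential with time constant 0 is read as 0. Thus $D=0$ means no depression, $F=0$ means no facilitation, and $0<A_k\le1$ always.

A target is given by a set $M\subseteq\{1,\dots,n\}$, with $w_i^*=w_i^{\max}>0$ for $i\in M$ and $w_i^*=0$ otherwise. The teacher is the neuron with weights $\mathbf w^*$. Its spike train is $S^*$, with counting function $N^*$. We call $\mathbf w^*$ *active* if some finite pattern of input spikes makes the teacher fire. Without depression, every $\mathbf w^*\neq\mathbf 0$ is active.

STDP with teacher forcing is driven by the traces

$$x_i(t)=\sum_{t'\in S_i,\ t'\le t}e^{-(t-t')/\tau_+},\qquad y(t)=\sum_{t'\in S^*,\ t'<t}e^{-(t-t')/\tau_-}.$$

For a learning rate $\eta>0$ and constants $W_+,W_->0$, the rule is

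$$w_i\leftarrow\begin{cases}\max\{0,\ w_i-\eta W_-y(t)\}&\text{at a spike of }S_i,\\ \min\{w_i^{\max},\ w_i+\eta W_+x_i(t)\}&\text{at a spike of }S^*.\end{cases} \tag{2.6}$$

If two such spikes coincide, the input spike counts as the earlier one. The sum of all updates, without clipping and without the factor $\eta$, is

$$X_i(t)=W_+\int_{(0,t]}x_i\,dN^*-W_-\int_{(0,t]}y\,dN_i .$$

We will use the Mecke equation (Last & Penrose, 2017, theorem 4.1). For a Poisson process $S$ of rate $r$ and measurable $f\ge0$, it states that

$$E\sum_{t\in S}f(t,S\setminus\{t\})=r\int Ef(t,S)\,dt. \tag{2.7}$$

The letters $c$ and $C$ denote positive constants that may depend on the model, but not on $\eta$, on time, or on the initial weights.

## 3 From the Synaptic Drift to the Stochastic Learning Process

We ask that the random weights reach the target on the natural time scale $1/\eta$ and remain close to it in mean square.

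**Definition 1.** *A target $\mathbf w^*$ can be learned if there are $W_+,W_->0$ with the following property. For every $\delta>0$ there are $T,\eta_0>0$ such that rule 2.6 yields $E\|\mathbf w(t)-\mathbf w^*\|^2\le\delta$ for all $\eta\le\eta_0$, all $t\ge T/\eta$, and all initial weights.*

Let $E_s$ denote expectation given all spike trains up to time $s$. For a process $Y$ and an interval $(s,s+L]$, put $\Delta Y=Y(s+L)-Y(s)$. We write $O(1)$ for a random term whose mean absolute value is bounded uniformly in $s$ and $L$.

**Definition 2.** *A process $Y$ has drift at most $m$ if $E_s\Delta Y\le mL+B_{s,L}$, where $B_{s,L}\ge0$ and $\beta(L):=\sup_sEB_{s,L}=o(L)$ as $L\to\infty$. It has drift at least $m$ if $-Y$ has drift at most $-m$.*

The next lemma is a standard quadratic Lyapunov estimate. Put $\varepsilon(\eta)=\sqrt\eta\,(1+\beta(\eta^{-1/2}))$, which tends to 0 with $\eta$.

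**Lemma 1.** *Suppose that the total variation of $X_i$ over unit intervals has uniformly bounded second moments, and let $\eta$ be sufficiently small.*

*a. If $X_i$ has drift at most $m<0$, then $Ew_i(t)^2\le Ce^{-c\eta t}+C\varepsilon(\eta)$ for all $t$.*

*b. If $X_i$ has drift at most 0 and $w_i(0)=0$, then $Ew_i(t)^2\le C\eta t\,\varepsilon(\eta)$ for all multiples $t$ of $\eta^{-1/2}$.*

*The same holds with $-X_i$ in place of $X_i$ and $w_i^{\max}-w_i$ in place of $w_i$.*

**Proof.** Take $L=\eta^{-1/2}$, and let $\zeta$ be the total variation of $X_i$ on $(s,s+L]$. Then $E\zeta^2\le CL^2$. If the weight is never clipped at 0 in this interval, then $0\le w_i(s+L)\le w_i(s)+\eta\Delta X_i$. Otherwise $w_i(s+L)\le\eta\zeta$. In both cases,

$$w_i(s+L)^2\le w_i(s)^2+2\eta w_i(s)\Delta X_i+2\eta^2\zeta^2 .$$

Apply $E_s$, use $w_i\ge w_i^2/w_i^{\max}$, and take expectations. For drift at most $m\le0$, this gives

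$$Ew_i(s+L)^2\le\Big(1-\frac{2|m|\sqrt\eta}{w_i^{\max}}\Big)Ew_i(s)^2+C\sqrt\eta\,\varepsilon(\eta).$$

Iterating from $s=t-\lfloor t/L\rfloor L$ proves both parts. The last statement follows by symmetry. ∎

In a stationary setting, we let the spike trains extend over all of $\mathbb R$ and switch on plasticity at time 0.

**Theorem 1.** *Let $S_1,\dots,S_n,S^*$ be jointly stationary and ergodic, and let their spike counts in a unit interval have finite fourth moments. Suppose that $P_i=E\int_{(0,1]}x_i\,dN^*$ and $Q_i=E\int_{(0,1]}y\,dN_i$ are positive. Then $\mathbf w^*$ can be learned if and only if*

$$P_i/Q_i>P_j/Q_j\qquad\text{for all }i\in M,\ j\notin M .$$

**Proof.** By Minkowski's inequality, the suprema of the traces over a unit interval have finite fourth moments. The Cauchy–Schwarz inequality then gives the hypothesis of lemma 1. By the $L^1$ ergodic theorem and Jensen's inequality, $X_i$ has drift both at most and at least $m_i=W_+P_i-W_-Q_i$.

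If $m_i>0$ on $M$ and $m_i<0$ elsewhere, part a of the lemma shows that $\mathbf w^*$ can be learned. If one of these inequalities fails, start the corresponding weight at the wrong bound. By part b, for every fixed $T$, its mean square distance from that bound at a suitable time $t\ge T/\eta$ tends to 0 with $\eta$. Hence learning succeeds exactly when $W_-/W_+$ strictly separates the two groups of ratios. ∎

**Corollary 1.** *For jointly stationary and ergodic Poisson inputs with positive window correlations, theorem 2 of Legenstein et al. (2005) holds for the stochastic rule 2.6.*

**Proof.** The output of a linear Poisson neuron is a time-invariant function of the input and of independent Poisson noise. The noise is mixing, so the joint process is ergodic. Fourth moments are finite because the response kernel is integrable. In the notation of that article, its equations 4.16 to 4.18 give $P_i=\tau r^2\sum_kw_k^*c_{ik}^+$ and $Q_i=\tau r^2\sum_kw_k^*c_{ik}^-$. For $\mathbf w^*\ne\mathbf 0$, theorem 1 therefore yields their criterion. For $\mathbf w^*=\mathbf 0$, no weight ever changes. ∎

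## 4 Theoretical Results for Dynamic Synapses: Uncorrelated Poisson Input

For an integrate-and-fire teacher, the difficulty lies in determining the sign of the drift. In this section all inputs, including the inhibitory ones, are independent Poisson processes on $[0,\infty)$. We do not assume that the teacher is stationary.

**Theorem 2.** *Assume the following:*

*i. $r_i\tau_+\le1$ for every $i\in M$ with $D_i>0$.*

*ii. Either there are no inhibitory synapses and $J_0\ge0$, or $T_{ref}\le T_0$, where $T_0>0$ is a constant determined by the other parameters of the model.*

*Then $\mathbf w^*$ can be learned if and only if it is active. For active $\mathbf w^*$, there is a $\kappa_0>0$ such that whenever*

$$1<\frac{W_-\tau_-}{W_+\tau_+}<1+\kappa_0,$$

*we have, for all sufficiently small $\eta$, all $t\ge0$, and all initial weights,*

$$E\|\mathbf w(t)-\mathbf w^*\|^2\le Ce^{-c\eta t}+C\sqrt\eta .$$

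Thus, under conditions i and ii, a teacher that is silent on every input is the only obstacle to learning. The weights need not be small, and the parameters $U,D,F$ may differ arbitrarily between synapses. For $\tau_+=20$ ms, condition i admits rates up to 50 Hz. The simulations of Legenstein et al. (2005) used 20 Hz.

**4.1 The Effect of a Single Input Spike.** We begin with a comparison principle. It is a version of the familiar monotonicity of integrate-and-fire firing maps (see Brette, 2004).

**Lemma 2.** *Let $J'\ge J$ be two drives, with outputs $N'$ and $N$. If $T_{ref}=0$, or if $J\ge0$, then $N'(t)\ge N(t)$ for all $t$.*

**Proof.** We show by induction that the spike times satisfy $s'_m\le s_m$. This holds for $m=1$ because $h'\ge h$. If $T_{ref}=0$, equation 2.3 shows that $s_{m+1}$ is the infimum of the times $t\ge s_m$ with

$$h(t)>\theta+\theta\sum_{j\le m}e^{-(t-s_j)/\tau_m}.$$

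If $J\ge0$, we use instead that $s_{m+1}$ is the infimum of the times $t\ge s_m+T_{ref}$ with

$$\frac1{\tau_m}\int_{s_m+T_{ref}}^te^{-(t-t')/\tau_m}J(t')\,dt'>\theta .$$

In either case, the set of such times can only grow when the drive is increased and $s_1,\dots,s_m$ are moved earlier. ∎

Fix a plastic synapse $i$. The potentiation in excess of chance level is

$$H_i(t)=\int_{(0,t]}(x_i-r_i\tau_+)\,dN^* .$$

A spike at time $t$ does not affect $y(t)$, so equation 2.7 gives

$$E_s\int_{(s,s+L]}y\,dN_i=r_iE_s\int_s^{s+L}y\,dt=r_i\tau_-E_s\Delta N^*+O(1).$$

The moment bounds needed here and below are collected in appendix A. With $\kappa=W_-\tau_-/(W_+\tau_+)-1$, we obtain

$$E_s\Delta X_i=W_+\,E_s\big[\Delta H_i-\kappa r_i\tau_+\Delta N^*\big]+O(1). \tag{4.1}$$

Let $t_1<t_2<\cdots$ be the spikes of $S_i$ after time $s$. Sums over $k$ will run over those with $t_k\le s+L$. We consider two modified outputs of the teacher:

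- $N^{(k)}$ is its output when all of $t_{k+1},t_{k+2},\dots$ are deleted.
- $N^{[k]}$ is its output when only $t_k$ is deleted and the later amplitudes are recomputed.

The differences $f_k=N^{(k)}-N^{(k-1)}$ and $\tilde f_k=N^*-N^{[k]}$ vanish before $t_k$. For such a function $f$, define its discounted size by

$$\Gamma_k(f)=\int_{[t_k,s+L]}e^{-(t-t_k)/\tau_+}\,df(t)=\int_0^\infty\frac{e^{-v/\tau_+}}{\tau_+}\,f\big(\min\{t_k+v,\,s+L\}\big)\,dv. \tag{4.2}$$

The second form follows from Fubini's theorem. It shows that $f\ge0$ implies $\Gamma_k(f)\ge0$.

**Lemma 3.** *For all parameters of the model,*

$$E_s\Delta H_i=E_s\sum_k\big(x_i(t_k)-r_i\tau_+\big)\,\Gamma_k(f_k)+O(1), \tag{4.3}$$

$$E_s\Delta H_i=E_s\sum_k\Gamma_k(\tilde f_k)+O(1). \tag{4.4}$$

Equation 4.4 is a form of the relation of Stubenrauch and Lindner (2024). Under depression its terms can have either sign, and this is why we need equation 4.3. The trace satisfies $x_i(t_k)\ge1$, because it contains the spike $t_k$ itself. Hence every coefficient in equation 4.3 is nonnegative when $r_i\tau_+\le1$.

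**Proof.** Write $\hat x=x_i-r_i\tau_+$ and $t_0=s$. On $(s,s+L]$ we have $N^*=N^{(0)}+\sum_kf_k$, so

$$\Delta H_i=\int_{(s,s+L]}\hat x\,dN^{(0)}+\sum_k\int_{[t_k,s+L]}\hat x\,df_k. \tag{4.5}$$

Let $\mathcal G_k$ be the $\sigma$-field generated by $S_i$ up to $t_k$ and by all other inputs at all times. The amplitude of a spike depends only on earlier spikes. Therefore $f_k$ is $\mathcal G_k$-measurable, and $N^{(0)}$ is $\mathcal G_0$-measurable. After $t_k$, the train $S_i$ is a Poisson process independent of $\mathcal G_k$. For $v\ge0$ this gives

$$E[\hat x(t_k+v)\mid\mathcal G_k]=x_i(t_k)e^{-v/\tau_+}+r_i\tau_+(1-e^{-v/\tau_+})-r_i\tau_+=\hat x(t_k)e^{-v/\tau_+}.$$

Given $\mathcal G_k$, the $k$th term of the sum in equation 4.5 thus has mean $\hat x(t_k)\Gamma_k(f_k)$. Given $\mathcal G_0$, the first integral has mean

$$\hat x(s)\int_{(s,s+L]}e^{-(t-s)/\tau_+}dN^{(0)}(t)=O(1).$$

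This proves equation 4.3.

For equation 4.4, the Mecke equation gives

$$E_s\sum_k\int_{[t_k,s+L]}e^{-(t-t_k)/\tau_+}dN^{[k]}(t)=r_i\tau_+E_s\int_{(s,s+L]}\big(1-e^{-(t-s)/\tau_+}\big)dN^*(t).$$

By the definition of the trace, the same sum with $N^*$ in place of $N^{[k]}$ equals

$$\int_{(s,s+L]}\big(x_i(t)-x_i(s)e^{-(t-s)/\tau_+}\big)\,dN^*(t).$$

Subtracting, we find

$$E_s\sum_k\Gamma_k(\tilde f_k)=E_s\Delta H_i-\hat x(s)E_s\int_{(s,s+L]}e^{-(t-s)/\tau_+}dN^*(t),$$

and the last term is $O(1)$. ∎

To obtain a strictly positive drift, we also need each synapse of the target to influence the teacher at a positive rate.

**Lemma 4.** *Let $\mathbf w^*$ be active and $i\in M$. There are $\ell,\delta,p>0$ with the following property. Cut $(s,s+L]$ into consecutive windows of length $\ell$. Call a window good if it contains an output spike and at least two spikes of $S_i$, and if deleting the last of these input spikes lowers $N^*$ by at least 1 throughout a subinterval of length $\delta$. Then the number $G$ of good windows satisfies $E_sG\ge pL-O(1)$. The constants are uniform for $T_{ref}$ in a bounded set.*

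The proof is given in appendix B.

**4.2 Convergence of Learning.**

**Proof of Theorem 2.** If $\mathbf w^*$ is not active, the teacher never fires and no weight changes. Assume therefore that $\mathbf w^*$ is active, so that $M\ne\emptyset$. By lemma 4 and appendix A, there are $p,\nu_+>0$ with

$$pL-O(1)\le E_s\Delta N^*\le\nu_+L+O(1). \tag{4.6}$$

We claim that there is a $\gamma>0$ such that

$$E_s\Delta H_i\ge\gamma L-O(1)\qquad\text{for all }i\in M. \tag{4.7}$$

First suppose that $T_{ref}=0$, or that there is no inhibition and $J_0\ge0$. Then lemma 2 applies to all modified inputs.

If $r_i\tau_+\le1$, we use equation 4.3. The drives that produce $N^{(k)}$ and $N^{(k-1)}$ differ only by the nonnegative current of the spike $t_k$. Hence $f_k\ge0$, and all terms of the sum are nonnegative. Now let $t_k$ be the last spike of $S_i$ in a good window. Up to the end of that window we have $f_k=\tilde f_k$, so

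$$\Gamma_k(f_k)\ge\frac{\delta}{\tau_+}e^{-\ell/\tau_+}. \tag{4.8}$$

The window contains an earlier spike of $S_i$, so $x_i(t_k)-r_i\tau_+\ge e^{-\ell/\tau_+}$. Lemma 4 now gives inequality 4.7.

If $D_i=0$, we use equation 4.4. The amplitudes are then the values $u_k$ of a variable that decays between spikes and jumps from $u$ to $U+(1-U)u$ at each spike. This map is nondecreasing and does not lower $u$. Deleting a spike therefore cannot increase any later amplitude. So $\tilde f_k\ge0$ by lemma 2, the bound 4.8 holds for $\tilde f_k$, and inequality 4.7 follows again.

In the remaining case of condition ii, split $f_k$ (or $\tilde f_k$, if $D_i=0$) into its positive and negative parts. The preceding argument bounds the contribution of the positive parts from below, with a constant $\gamma$ that is uniform for $T_{ref}\le1$. Appendix C shows that the negative parts contribute at most $\gamma L/2+O(1)$ if $T_{ref}$ is small enough. Thus inequality 4.7 holds after halving $\gamma$.

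For $j\notin M$, the teacher ignores $S_j$. All $f_k$ vanish, and $E_s\Delta H_j=O(1)$. For $\kappa>0$, equations 4.1, 4.6, and 4.7 therefore give

$$\begin{aligned}E_s\Delta X_i&\ge W_+(\gamma-\kappa r_i\tau_+\nu_+)L-O(1)&&(i\in M),\\ E_s\Delta X_j&\le-W_+\kappa r_j\tau_+pL+O(1)&&(j\notin M).\end{aligned}$$

Put $\kappa_0=\gamma/(\tau_+\nu_+\max_ir_i)$. For $0<\kappa<\kappa_0$ all drifts have the required sign. Lemma 1, with $\beta$ bounded, completes the proof. ∎

Legenstein et al. (2005) also simulated a rule that changes the initial release probabilities $U_i$ instead of the weights. They found its success surprising, since a larger $U_i$ can weaken later spikes. Under teacher forcing, it is covered by the same theorem.

**Corollary 2.** *Let the excitatory weights be fixed and positive, and let rule 2.6 act on $U_i\in[0,U_i^{\max}]$. Then theorem 2 holds for targets $\mathbf U^*$ with $U_i^*\in\{0,U_i^{\max}\}$.*

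**Proof.** A synapse with $U=0$ transmits nothing, so the teacher is one of those considered in theorem 2. The processes $X_i$ do not depend on the parameters of the learner, and lemma 1 applies to $U_i$ without change. ∎

## 5 A Counterexample for Input Rates Above $1/\tau_+$

The constant 1 in condition i is the best possible one, for every purely depressing synapse.

**Theorem 3.** *Let $r\tau_+>1$, $U\in(0,1]$, and $D>0$. There is a neuron with $J_0=0$, $T_{ref}=0$, and no inhibition that has the following property. It receives two independent Poisson inputs of rate $r$ through synapses with parameters $U$, $D$, and $F=0$, and the target $\mathbf w^*=(w_1^{\max},0)$ is active but cannot be learned.*

The neuron has a fast membrane and a high threshold, so it fires essentially only when a spike of $S_1$ ends a long pause. At such a moment the trace $x_1$ is close to 1. The trace of the irrelevant input has mean $r\tau_+>1$, and so the wrong synapse receives more potentiation.

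**Proof.** In appendix D we construct an active teacher for which $H_1$ has drift at most $m$, for some $m<0$. If $\kappa\ge0$, equation 4.1 shows that $X_1$ has drift at most $W_+m$. By lemma 1, $w_1$ approaches 0. If $\kappa<0$, then equations 4.1 and 4.6, together with $E_s\Delta H_2=O(1)$, show that $X_2$ has drift at least $W_+|\kappa|r\tau_+p>0$. Hence $w_2$ approaches $w_2^{\max}$. No choice of $W_+,W_-$ succeeds. ∎

Both failures occur even if learning starts at $\mathbf w^*$. Above the critical rate, a bimodal target need not be stable under STDP at all.

## 6 A Criterion for Correlated Poisson Input

We now consider inputs that are correlated through synchronous spikes. For each nonempty $I\subseteq\{1,\dots,n\}$, an independent Poisson process of rate $\rho_I\ge0$ produces *volleys* in which exactly the inputs in $I$ fire. Thus $S_i$ is Poisson with rate $r_i=\sum_{I\ni i}\rho_I$. The inhibitory inputs remain independent Poisson processes.

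In this section, synapses are static and instantaneous (Stein, 1965). A volley $I$ raises the teacher's potential by its *size* $a(I)=\sum_{l\in I}w_l^*$, and an inhibitory spike lowers it by a fixed amount. Between inputs, $V$ relaxes to $J_0$. Inputs during the refractory period are ignored. We place no restriction on the rates, the inhibition, or $T_{ref}$.

Let $\mathbf w^*\ne\mathbf 0$. The output spikes cut the process into independent, identically distributed cycles of finite mean length (see appendix A). Such a regenerative process has a stationary ergodic version, whose state distribution is the normalized mean occupation measure of a cycle (Asmussen, 2003, chapter VI). We let the teacher run in this version. Let $\nu>0$ be its firing rate, and let $\pi$ be the distribution of $V$ restricted to the nonrefractory states.

Let $\psi(v)$ be the mean of $\sum_me^{-s_m/\tau_+}$ over the output spikes $s_m$ when the teacher starts at time 0 from potential $v$. For $v>\theta$ it fires at once. Define

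$$g(a)=\int\big(\psi(v+a)-\psi(v)\big)\,\pi(dv).$$

Finally, let $K_i$ be the size of a random volley that contains $i$. That is, $K_i=a(I)$, where $I\ni i$ is drawn with probability $\rho_I/r_i$.

**Theorem 4.** *Let $\mathbf w^*\ne\mathbf 0$. The function $g$ is nondecreasing, $g(0)=0$, and $g(a)>0$ for every positive volley size $a$ that occurs. The target can be learned if and only if*

$$Eg(K_i)>Eg(K_j)\qquad\text{for all }i\in M,\ j\notin M. \tag{6.1}$$

For equal rates, $EK_i=\sum_kc_{ik}w_k^*$, where $(c_{ik})$ is the matrix of correlation coefficients of the input. For these inputs, the linear separability criterion of Legenstein et al. (2005) therefore reads $EK_i>EK_j$. It is condition 6.1 with a linear function $g$.

**Proof.** Let $\phi(v)$ be the mean of $e^{-s_1/\tau_+}$ when the teacher starts from $v$. Two copies with the same input stay ordered until the upper one fires, so $\phi$ is nondecreasing. The neuron starts afresh at its first spike, and hence

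$$\psi(v)=\phi(v)\big(1+e^{-T_{ref}/\tau_+}\psi(0)\big). \tag{6.2}$$

Here $\psi\le1+\tau_+\sum_I\rho_I$, since after time 0 the neuron can fire only at volleys. Thus $\psi$ and $g$ are finite and nondecreasing.

Let $a>0$ be a size that occurs. With positive probability, a cycle contains no input other than volleys of size $a$. In such a cycle, $V$ spends a positive time in $(\theta-a,\theta]$ before the final volley, so $\pi$ gives this interval positive mass. On this interval, $\phi(v+a)=1>\phi(v)$. Hence $g(a)>0$.

It remains to apply theorem 1. Equation 2.7 gives $Q_i=r_i\nu\tau_-$. By stationarity, we may compute $P_i$ by crediting each spike pair to its input spike:

$$P_i=E\sum_{t\in S_i\cap(0,1]}\ \sum_{t^*\in S^*,\ t^*\ge t}e^{-(t^*-t)/\tau_+}.$$

By equation 2.7, a volley finds the neuron in its stationary distribution. Without the volley, the inner sum would have mean $\nu\tau_+$. A volley of size $a$ has no effect on a refractory neuron, and otherwise it replaces $\psi(v)$ by $\psi(v+a)$. Therefore

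$$P_i=\sum_{I\ni i}\rho_I\big(\nu\tau_++g(a(I))\big),\qquad \frac{P_i}{Q_i}=\frac{\nu\tau_++Eg(K_i)}{\nu\tau_-}.$$

Theorem 1 now gives condition 6.1. ∎

The targets that can be learned regardless of the neuron have a description that does not involve $g$.

**Corollary 3.** *A target $\mathbf w^*\ne\mathbf 0$ can be learned for every choice of $\tau_m,\theta,J_0,T_{ref}$ and of the inhibitory input if and only if, for all $i\in M$ and $j\notin M$,*

$$\Pr(K_j=0)>0\qquad\text{and}\qquad \Pr(K_j>a)\le \Pr(K_i>a)\ \text{ for all }a\ge0. \tag{6.3}$$

**Proof.** Under condition 6.3, the two variables can be coupled so that $K_j\le K_i$. Then $g(K_j)\le g(K_i)$. The inequality is strict when $K_j=0$, because $K_i\ge w_i^*>0$. This gives condition 6.1.

For the converse, take $J_0=0$, $T_{ref}=0$, and no inhibition. If $\Pr(K_j=0)=0$, choose $\theta$ below every positive volley size. Then $V$ stays at 0, we have $g(a)=1$ for all positive sizes, and both sides of condition 6.1 equal 1.

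Suppose instead that the second requirement fails. The variables take finitely many values, so $\Pr(K_j>\theta)>\Pr(K_i>\theta)$ for some $\theta>0$ that is not a volley size. Use this threshold and let $\tau_m\to0$. Almost surely, the first spike time tends to the time of the first volley larger than $\theta$, whether $V$ starts at 0 or at $\theta$. By equation 6.2 and monotonicity, $\psi(v)-\psi(0)\to0$ uniformly on $[0,\theta]$. For $v>\theta$ we have $\psi(v)=1+\psi(0)$. The mean of $\pi$ is at most $\tau_m\sum_I\rho_Ia(I)$, so $\pi$ concentrates at 0. Hence $g(a)\to\mathbf 1\{a>\theta\}$ for $a\ne\theta$, and condition 6.1 fails for small $\tau_m$. ∎

Condition 6.3 holds for independent inputs, where $K_j=0$. It also holds if inputs of equal rate copy the spikes of one common template independently with a common probability less than 1, and otherwise fire independently (Gütig, Aharonov, Rotter, & Sompolinsky, 2003). Indeed, a volley drawn for $i\in M$ contains $i$ with certainty, while the other members of $M$ have the same distribution as in a volley drawn for $j$. For these inputs, every nonzero target can be learned by every neuron of this section.

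The response of a neuron is known to depend on input correlations of higher order (Kuhn, Aertsen, & Rotter, 2003). The same is true of learnability, even when the pairwise correlations are arbitrarily weak.

**Proposition 1.** *There are a neuron, a target, and two input ensembles with the same rates and the same correlation matrix, such that the target can be learned from the first ensemble but not from the second. The criterion of Legenstein et al. (2005) is satisfied for both.*

**Proof.** Let $\mathbf w^*=(1,1,1,0)$ and $0<c<1/2$. In the first ensemble, the volleys $\{2,3\}$, $\{2,4\}$, and $\{3,4\}$ each have rate $cr$. In the second, the volley $\{2,3,4\}$ has rate $cr$. In both, single spikes bring every input to rate $r$. The correlation matrices agree, and $EK_4=2c<1\le EK_i$ for $i\le3$.

In the first ensemble, $K_4\le1\le K_i$ and $\Pr(K_4=0)=1-2c$. By corollary 3, every neuron learns the target. In the second, $\Pr(K_4>1)=c$ and $\Pr(K_1>1)=0$, so some neuron does not. ∎

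## 7 Discussion

We have shown that the learning capability that Legenstein et al. (2005) proved for linear neurons survives a firing threshold, a reset, short-term synaptic dynamics, and the fluctuations of the learning rule. Two limits appear that the linear theory with static synapses does not reveal. With depressing synapses, the guarantee for independent inputs ends exactly at the input rate $1/\tau_+$. With correlated inputs, the comparison of mean volley sizes must be replaced by a comparison of their distributions.

Several questions remain open. Our constants $\kappa_0$ and $T_0$ are not explicit. In particular, we have not shown that condition ii covers the specific combination of inhibition and a refractory period of 3 ms used in the original simulations, and we do not know whether this condition can be dropped. Theorem 4 does not treat dynamic synapses or correlations at nonzero time lags. Finally, like the original theory, all our results assume that the output is completely clamped during training.

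## Appendix A: Moment Bounds

Let $\tau_0$ be twice the largest of $\tau_m,\tau_+,\tau_-$ and the $\tau_l$. Put $Z(t)=\sum e^{-(t-t')/\tau_0}$, where the sum is over all spikes $t'\le t$ of all inputs. All moments of $Z(t)$ are bounded uniformly in $t$. With $\bar z=\tau_0\sum_lr_l$,

$$E_sZ(t)\le\bar z+Z(s)e^{-(t-s)/\tau_0}\qquad(t\ge s). \tag{A.1}$$

The following bounds hold for the actual input and, with the same $Z$, for every input obtained by deleting spikes:

$$x_i\le Z,\qquad |J-J_0|\le CZ,\qquad \min\{0,J_0\}-CZ\le V\le\theta, \tag{A.2}$$

$$N[s,t]\le1+C\int_s^t(1+Z(t'))\,dt'. \tag{A.3}$$

The bound on $J$ holds because amplitudes are at most 1, and inequality A.3 then follows from inequality 2.2. For the lower bound on $V$, integrate equation 2.1 from time 0 or from the end of the last refractory period. Then use $Z(t')\le e^{(t-t')/\tau_0}Z(t)$ for $t'\le t$, together with $\tau_0>\tau_m$.

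Consequently, spike counts in unit intervals have uniformly bounded moments of all orders. By the inequalities of Minkowski and Hölder, so do the suprema of the traces and the total variation of $X_i$ on unit intervals. This justifies the use of lemma 1, the interchanges of sums and expectations, and the $O(1)$ terms in section 4. Inequalities A.1 and A.3 give the upper bound in inequality 4.6.

The lower bound on $V$ also holds for the instantaneous synapses of section 6. At any given time, $V\ge-C$ therefore has probability at least $1/2$. From such a state, a pause of length $T_{ref}$ followed by a sufficiently dense burst of volleys of positive size, with no inhibition, produces a spike within a bounded time. The mean number of output spikes thus grows at least linearly. By the elementary renewal theorem, the mean cycle length is finite.

## Appendix B: Proof of Lemma 4

Since $\mathbf w^*$ is active, some finite input pattern, applied at rest, makes the free potential $h$ exceed $\theta$. We may assume that its spike times are positive and that it contains no inhibitory spikes. Let $t^\circ$ be the first time with $h=\theta$, and remove all spikes at or after $t^\circ$.

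Add one spike of $S_i$ at a time $t'<t^\circ$ that is later than all remaining spikes. The new free potential $h'$ satisfies $h'(t^\circ)>\theta$. By continuity, there are $a$ and $\delta$ with $t'<a<a+\delta<t^\circ$ and

$$h'(a)>\theta,\qquad \max_{[0,a+\delta]}h<\theta. \tag{B.1}$$

Consider a window $(v,v+\ell]$ with $\ell=1+\ell_0+a+\delta$, and the event that the input in this window consists of exactly the following:

1. In the first time unit, a single spike of $S_i$.
2. A pause of length $\ell_0$.
3. The extended pattern, with each spike displaced by less than $\delta_1$.

This event is independent of the past at time $v$ and has some probability $p_0>0$.

Suppose that it occurs and that $Z(v)\le2\bar z$. By the bounds A.2, $|J-J_0|$ decays exponentially during the pause. After a bounded time we have $J<\theta$, and firing stops. The potential is bounded at that time, and after the last refractory period it follows equation 2.1. As $\ell_0\to\infty$, the potential at the end of the pause thus tends to $J_0$ and all synaptic currents tend to 0, uniformly over the past.

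By equation 2.5, the first spike at each synapse after the pause has $|u_k-U|\le e^{-\ell_0/F}$ and $|R_k-1|\le e^{-\ell_0/D}$. Later amplitudes depend continuously on these values and on the spike times. Hence, for large $\ell_0$ and small $\delta_1$, the potential during the pattern is uniformly as close to $h'$ as we wish until the neuron fires. If the last input spike is deleted, the same holds with $h$.

By the inequalities B.1, the neuron fires by pattern time $a$. Without the last input spike, it does not fire during the pattern up to time $a+\delta$. So the window is good. All choices are uniform for bounded $T_{ref}$.

Finally, Markov's inequality and inequality A.1 give

$$E_sG\ge p_0\sum_{m=0}^{\lfloor L/\ell\rfloor-1}\Big(\frac12-\frac{Z(s)e^{-m\ell/\tau_0}}{2\bar z}\Big)\ge\frac{p_0}{2\ell}L-O(1).\qquad∎$$

## Appendix C: Short Refractory Periods with Inhibition

Let $T_{ref}\le1$. Fix a spike $t_k$ of $S_i$ with $i\in M$. Let $(N',N)$ be the pair $(N^{(k)},N^{(k-1)})$, or the pair $(N^*,N^{[k]})$ if $D_i=0$. The two drives agree before $t_k$, and afterward

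$$J'(t)-J(t)\ge w_i^*A\,e^{-(t-t_k)/\tau_i},$$

where $A$ is the amplitude of the spike $t_k$. Given $\Lambda,z_0\ge1$, call $t_k$ *regular* if $S_i$ has no spike in $(t_k-1/z_0,\,t_k)$ and $Z\le z_0$ on $[t_k-1,\,t_k+\Lambda]$.

We claim that there is a $T_0(\Lambda,z_0)>0$ such that, for $T_{ref}\le T_0$ and regular $t_k$,

$$N'\ge N\quad\text{on }[t_k,t_k+\Lambda]. \tag{C.1}$$

By inequality A.3, output spikes in this interval are at least some $v_0(z_0)>0$ apart. Moreover, $A\ge U_i(1-e^{-1/(z_0D_i)})$. Hence $h'-h\ge\delta_0$ on $[t_k+v_0,\,t_k+\Lambda]$, for some $\delta_0(\Lambda,z_0)>0$.

Assume inductively that $s_j'\le s_j$ for $j\le m$, and let $t=s_{m+1}\le t_k+\Lambda$. If $m=0$ or $s_m<t_k$, the two neurons share their first $m$ spikes. Then $V'\ge V$ until one of them fires again, so $s'_{m+1}\le t$.

Otherwise $t\ge t_k+v_0$. Suppose that $s'_{m+1}>t$. Then equation 2.3 applies to both neurons at time $t$, with $V(t)=\theta$ just before the reset. The terms with $s_j+T_{ref}<t_k$ are the same for both. There are at most $2+\Lambda/v_0$ other terms. In each of them, $\theta_j$ and $\theta'_j$ differ from $\theta$ by at most $Cz_0T_{ref}$. Since $s_j'\le s_j$,

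$$V'(t)\ge\theta+\delta_0-2Cz_0T_{ref}\,(2+\Lambda/v_0).$$

For small $T_{ref}$ this exceeds $\theta$, which is impossible. This proves inequality C.1.

By equation 4.2 and inequalities A.3 and C.1, the negative part of $N'-N$ has discounted size at most

$$\Theta(t_k)=\int_0^\infty\frac{e^{-v/\tau_+}}{\tau_+}\Big(1+C\int_{t_k}^{t_k+v}(1+Z)\Big)\mathbf 1\{v>\Lambda\text{ or }t_k\text{ is not regular}\}\,dv .$$

Its coefficient in equation 4.3 or 4.4 lies in $[0,Z(t_k)]$. By the Mecke equation,

$$E_s\sum_kZ(t_k)\Theta(t_k)=r_i\int_s^{s+L}b(t)\,dt,$$

where $b(t)$ is the value of $E_s[Z(t)\Theta(t)]$ with a spike of $S_i$ inserted at $t$.

For all $t\ge s$ we have $b(t)\le C(1+Z(s))^2$. For $t\ge s+1+\tau_0\ln(1+Z(s))$, the spikes up to time $s$ contribute at most 1 to $Z$ on $[t-1,\infty)$. The conditional moments of $Z$ there are then bounded by constants. The supremum of $Z$ on $[t-1,t+\Lambda]$ is at most $Z(t-1)$ plus the number of input spikes in that interval. By Markov's inequality, $t$ therefore fails to be regular with conditional probability at most $C\Lambda/z_0$. The Cauchy–Schwarz inequality now gives

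$$E_s\sum_kZ(t_k)\Theta(t_k)\le C\big(e^{-\Lambda/\tau_+}+\Lambda/z_0\big)^{1/2}L+C(1+Z(s))^3,$$

with $C$ independent of $\Lambda$, $z_0$, and $T_{ref}$. Choose first $\Lambda$ and then $z_0$ so that the coefficient of $L$ is at most $\gamma/2$. The last term is $O(1)$. The smallest of the values $T_0(\Lambda,z_0)$ over $i\in M$ is the constant in theorem 2.

## Appendix D: Details of the Counterexample in Section 5

Put $b=r\tau_+-1>0$. For parameters $a>0$ and $0<\sigma\le\tau_+\ln2$ to be chosen below, set

$$\tau_m=\tau_1=\sigma,\qquad w_1^{\max}=e/U,\qquad \epsilon=\tfrac U2e^{-a/D},\qquad\theta=1-\epsilon,\qquad a'=a+D\ln(2/U).$$

Then $\epsilon\le1/2\le\theta$. A spike of $S_1$ with amplitude $UR$ contributes $R\,\alpha(v)$ to the free potential at lag $v$, where $\alpha(v)=(v/\sigma)e^{1-v/\sigma}$. This kernel has its maximum $\alpha(\sigma)=1$, and $\alpha(v)\le2e^{-v/(2\sigma)}$. A single spike at rest makes the neuron fire, so the target is active. Also, $0\le V\le h$.

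Extend $S_1$ to a stationary Poisson process on $\mathbb R$. For a spike $t_k$, let $q$ be the time since the preceding spike of the extended train, and put

$$\bar x=\sum e^{-(t_k-t')/\tau_+},\qquad z=2\sum e^{-(t_k-t')/(2\sigma)},$$

where the sums are over its spikes $t'<t_k$. Earlier spikes contribute at most $z$ to the free potential from $t_k$ on, and $x_1(t_k)-r\tau_+\le\bar x-b$. Except for the very first spike after time 0, equation 2.5 shows that the value $R$ at $t_k$ satisfies

$$1-e^{-q/D}\le R\le1-Ue^{-q/D}.$$

We obtain three facts about $\Gamma=\Gamma_k(f_k)$.

1. By lemma 2 and inequality 2.2, $0\le\Gamma\le N^{(k)}[t_k,\infty)\le1+2e(1+z/2)\le7(1+z)$.
2. If $z\le\epsilon$ and $q\le a$, then $R\le1-2\epsilon$. The free potentials for both truncated inputs stay at most $\theta$ from $t_k$ on. Hence $\Gamma=0$.
3. If $z\le\epsilon$ and $q>a'$, then $R>\theta$. Thus $N^{(k)}$ has a spike in $[t_k,t_k+\sigma]$, while $N^{(k-1)}$ has none from $t_k$ on. Hence $\Gamma\ge e^{-\sigma/\tau_+}\ge1/2$, provided that $t_k+\sigma\le s+L$.

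It follows that $(x_1(t_k)-r\tau_+)\Gamma\le\Phi(t_k)$, where

$$\Phi=-\frac b2\mathbf 1\{q>a',\ z\le\epsilon\}+11\bar x\,\mathbf 1\{q>a\}+7\bar x(1+z)\mathbf 1\{z>\epsilon\}.$$

The only exceptions are the first spike after time 0 and the spikes in the last $\sigma$ time units of $(s,s+L]$. For each of these, the inequality fails by at most $b/2$, so together they contribute $O(1)$.

By the Mecke equation, the past seen from a typical spike is a Poisson process of rate $r$. Under this distribution,

$$\Pr(q>a')=(U/2)^{rD}e^{-ra},\qquad E\big[\bar x\,\mathbf 1\{q>a\}\big]=r\tau_+e^{-a/\tau_+}e^{-ra},\qquad Ez=4r\sigma .$$

As $\sigma\to0$, we have $\Pr(z>\epsilon)\to0$, while $E[\bar x^2(1+z)^2]$ stays bounded. Therefore

$$E\Phi\longrightarrow e^{-ra}\Big(-\frac b2(U/2)^{rD}+11r\tau_+e^{-a/\tau_+}\Big).$$

Choose $a$ so large that this limit is negative, and then $\sigma$ so small that $E\Phi<0$. The sum of the $\Phi(t_k)$ has stationary ergodic increments. By the $L^1$ ergodic theorem and equation 4.3, $H_1$ has drift at most $rE\Phi<0$. ∎
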